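# Identification of Non-Gaussian SVARMA Models from a Minimal Number of Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural vector autoregressive moving average (SVARMA) models with independent non-Gaussian shocks are known to be identified by the law of the whole process. We determine how many consecutive dates are needed. For orders $(p,q)$, the joint law of $q+\max(p,q)+1$ dates identifies the impulse responses at every parameter value, whatever the number of variables. For $p\ge1$ this number cannot be lowered. If one shock may be Gaussian, $p+2q+1$ dates suffice. At almost every parameter value of a multivariate model with $p\geq1$ and no Gaussian shock, two dates suffice, even against alternatives of arbitrary orders. When $q<p$, one date suffices up to an alternation of signs, which a single skewed shock removes. The shocks need only finite variances.

**Keywords:** Structural VARMA models, non-Gaussianity, identifiability, short panels

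**JEL classification:** C32, C33, C51

## 1 Introduction

Independence and non-Gaussianity of the shocks can take the place of economic restrictions in structural time series analysis. Lanne, Meitz and Saikkonen (2017) and Gouriéroux, Monfort and Renne (2017) established this for structural vector autoregressions (SVARs). Funovits (2019, Theorem 1) extended it to stable and invertible SVARMA models with at most one Gaussian shock. Non-invertible models are treated by Chan and Ho (2004), Chan, Ho and Tong (2006), Gouriéroux, Monfort and Renne (2020), Funovits (2020) and Velasco (2023). These SVARMA results take as given the law of the entire process or its higher order spectra.

We ask how much of this law is needed. The question arises for panels with few waves, for repeated cross sections, and for series whose dates are missing. Our answers are as follows.

- Without Gaussian shocks, $q+\max(p,q)+1$ consecutive dates identify the model at every parameter value. Under exactly the assumptions of Funovits (2019), $p+2q+1$ dates do (Theorem 1).
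- The first number is the smallest possible for all $p\ge1$ and $q\ge0$ (Theorem 2). For $q>p$ it exceeds the number $p+q+1$ familiar from scalar Gaussian models.
- At almost every parameter value, two dates identify the model, however large $p\geq 1$ and $q$ are (Theorem 3).
- At almost every parameter value with $q<p$, one date identifies the model up to the substitution $z\mapsto-z$. This fails for $q\ge p$ (Theorem 4).

The closest work on incomplete observation concerns first order autoregressions. Gong et al. (2015) and Tank, Fox and Shojaie (2019) identify non-Gaussian VAR(1) and SVAR(1) models from subsampled data. They regress out the past and apply the uniqueness theorem of Kagan, Linnik and Rao (1973) to the finitely many remaining shocks. Recke et al. (2026) use cumulants up to order four of the stationary law of a VAR(1) with independent error components. They obtain generic identifiability for acyclic graphs with self-loops, and local identifiability for general graphs with self-loops and no isolated nodes. Recke and Hansen (2026) study the continuous time analogue.

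We take from Gong et al. and Tank et al. the idea of reading the observations as a mixture with more sources than variables. Under a moving average part the past cannot be regressed out from a finite window, so infinitely many shocks remain. We therefore need a uniqueness theorem for infinite mixtures (Lemma 1). Its proof adapts the transform method that Linnik (1953) introduced for identically distributed linear forms.

Section 2 sets up the model. Section 3 contains the results for every parameter value, and Section 4 those for almost every parameter value. The longer technical proofs are in the Appendix.

The symbol $z$ denotes both a complex variable and the backward shift. A line is a one-dimensional subspace, and two non-zero vectors are parallel if they span the same line. The letters $P$, $D$ and $S$ stand for a permutation matrix, a non-singular diagonal matrix and a signed permutation matrix. We write $f\equiv g$ if $f-g$ coincides with a polynomial near the origin. The logarithm of a characteristic function is the continuous one that vanishes at the origin.

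## 2 Model

We consider $n$-dimensional systems
$$
a(z)y_t=b(z)B\varepsilon_t,\qquad a(z)=I_n-\sum_{j=1}^p a_jz^j,\qquad b(z)=I_n+\sum_{j=1}^q b_jz^j. \tag{1}
$$

**Assumption 1.** The matrix $B$ is non-singular and $\det a(z)\ne0$ for $|z|\le1$. The vectors $\varepsilon_t$ are i.i.d., and their components are independent with mean zero and variance one.

A *system of orders $(p,q)$* is an equation (1), together with shock distributions, that satisfies Assumption 1. Leading coefficients may vanish. We put $\beta(z)=b(z)B$ and
$$
k(z)=a(z)^{-1}\beta(z)=\sum_{j\ge0}K_jz^j .
$$
The $i$-th column $k_{j,i}$ of $K_j$ is the response to shock $i$ at horizon $j$. We set $k_{j,i}=0$ for $j<0$ and call the sequence $(k_{j,i})_j$ a *column* of the system. A column is called non-Gaussian if its shock is. The stationary solution is $y_t=k(z)\varepsilon_t$, with autocovariances $\gamma(h)=\mathbb E(y_ty_{t-h}')$.

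A system is *invertible* if $\det b(z)\neq0$ for $|z|\le1$. It is *regular* if, in addition, $a(z)$ and $b(z)$ are left coprime and $(a_p,b_q)$ has rank $n$. Among regular systems of given orders, $k$ determines $(a,b,B)$ (Hannan, 1969).

Funovits (2019) considers regular systems with at most one Gaussian shock. He normalizes the diagonal of $B$, whereas we normalize the variances. In our normalization, identification up to permutation and scaling reads $k^*=kS$.

Stars refer throughout to a second system, whose shock distributions are unrestricted. Two systems are *$w$-equivalent* if $(y_1,\dots,y_w)$ and $(y_1^*,\dots,y_w^*)$ have the same law.

For a column $x=(x_j)$, define the *windows*
$$
W_j(x)=(x_{j-w+1}',\dots,x_j')',\qquad j\ge0 .
$$
Then
$$
(y_{t-w+1}',\dots,y_t')'=\sum_{i=1}^n\sum_{j\ge0}W_j(k_{\cdot,i})\,\varepsilon_{i,t-j}, \tag{2}
$$
and the coefficient vectors decay geometrically.

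## 3 Identification at Every Parameter Value

We first show that the law of (2) reveals the directions of the windows of the non-Gaussian columns. We then reassemble the columns from these overlapping pieces.

### 3.1 Matching Directions

Let $Y=\sum_{i=1}^n\sum_{j\ge0}x_{ij}\varepsilon_{i,-j}$, where $x_{ij}\in\mathbb R^N$ and $\sum\|x_{ij}\|<\infty$. For a line $L$ with unit vector $e_L$, put
$$
Y_L=\sum_{x_{ij}\in L}(e_L'x_{ij})\,\varepsilon_{i,-j}.
$$

**Lemma 1.** *Let $Y$ and $Y^*$ be two such series with the same law. For every line $L$, the logarithms of the characteristic functions of $Y_L$ and $Y_L^*$ differ by a polynomial near the origin. In particular, $L$ contains a non-zero coefficient vector of a non-Gaussian shock in one series if and only if it does so in the other.*

For finite sums this is classical (Kagan, Linnik and Rao, 1973, Chapter 10). Here the directions may accumulate or be dense. The proof, in Appendix A, uses the fact that only finitely many distributions occur.

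### 3.2 A Sufficient Number of Dates

**Theorem 1.** *Let two systems of orders $(p,q)$ be $w$-equivalent.*

*(i) Suppose $w\ge q+\max(p,q)+1$. Then the non-Gaussian columns of the two systems are the same up to order and non-zero factors. If the first system has no Gaussian shock, then $k^*=kS$.*

*(ii) Suppose $w\geq p+2q+1$, both systems are invertible, and the first has at most one Gaussian shock. Then $k^*=kS$.*

*If both systems are regular, $k^*=kS$ means $a^*=a$, $b^*=b$ and $B^*=BS$.*

Part (ii) contains Theorem 1 of Funovits (2019). Part (i) needs neither invertibility nor coprimeness nor the rank condition.

*Proof.* (i) Put $r=\max(p,q)$. We may take $w=q+r+1$. Every column $x$ of either system has the following property:
$$
x_j\ne0\ \text{ and }\ x_{j-1}=\dots=x_{j-r}=0\quad\Longrightarrow\quad j=0. \tag{3}
$$
Indeed, $x_0\ne0$ because the impact matrix is non-singular. If $j>0$, the zeros therefore force $j>r\ge q$. The autoregressive recursion of that system then gives $x_j=0$, a contradiction.

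Let $x^*$ be a non-Gaussian column of the second system. Its window $W_q(x^*)$ consists of $r$ zeros followed by $x_0^*,\dots,x_q^*$. By Lemma 1, $W_q(x^*)=d\,W_{j'}(x)$ for some $d\ne0$, some $j'$, and some non-Gaussian column $x$ of the first system. Then $x_{j'-q}$ is non-zero and preceded by $r$ zeros, so $j'=q$ by (3). Hence $x_j^*=dx_j$ for $j\le q$.

Next we claim that $x^*$ obeys the recursion of the *first* system:
$$
x_j^*=a_1x_{j-1}^*+\dots+a_px^*_{j-p},\qquad j>q. \tag{4}
$$
This is clear if $W_j(x^*)=0$. Otherwise $W_j(x^*)$ is parallel to $W_{j'}(\tilde x)$ for a column $\tilde x$ of the first system.

Suppose $j'\le q$. Then this window contains $\tilde x_0$, preceded by at least $r$ zeros. The corresponding entry of $W_j(x^*)$ is $x^*_{j-j'}$, so (3) gives $j=j'\le q$, a contradiction. Thus $j'>q$, and the last $p+1$ entries of the window obey the recursion. This proves (4), and therefore $x^*=dx$.

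The same argument applies with the systems exchanged. Distinct columns of one system are not proportional, since $B$ and $B^*$ are non-singular. The first assertion follows.

If no shock is Gaussian, we have $k^*=kPD$. Thus $a(z)k^*(z)$ is a polynomial of degree at most $q$, and both $\gamma$ and $\gamma^*$ satisfy
$$
\gamma(h)=\sum_{l=1}^p a_l\gamma(h-l),\qquad h>q.
$$
They agree for $|h|<w$, hence for all $h$. Equality of the spectral densities gives $D^2=I_n$.

(ii) By (i) we may assume that exactly one shock is Gaussian, say $\eta_t=\varepsilon_{n,t}$. Let $g(z)$ be the last column of $k(z)$, and put $X_t=g(z)\eta_t$. The main step is to show that $\gamma=\gamma^*$. This is trivial if $p=q=0$, so let $p+q\ge1$.

By (i), $a^*(z)$ maps each non-Gaussian column of $k(z)$ to a polynomial of degree at most $q$. Hence
$$
\gamma(h)-\sum_{l=1}^p a_l^*\gamma(h-l)=\mathbb E\big[(a^*(z)X_t)X_{t-h}'\big],\qquad h>q. \tag{5}
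$$
By $w$-equivalence, the left side vanishes for $q<h\le p+2q$. It suffices to show that it vanishes for all $h>q$.

Write $g=g^\circ\phi/\alpha$. Here $g^\circ$ is a polynomial vector of degree $d$ whose entries have no common zero, and $\phi,\alpha$ are coprime scalar polynomials. Then $\alpha$ has no zeros in the closed unit disc. Let $v=ag$ be the last column of $\beta$. The identity $\phi\,ag^\circ=\alpha v$ gives
$$
\deg\phi\le q,\qquad \deg\alpha\le p+d .
$$
Put $\xi_t=\alpha(z)^{-1}\phi(z)\eta_t$, so that $X_t=g^\circ(z)\xi_t$.

We use the following facts from Forney (1975). The polynomial rows annihilating $g^\circ$ have a minimal basis whose degrees $\nu_1,\dots,\nu_{n-1}$ sum to $d$. The annihilating rows of degree below $s$ form a space of dimension $\sum_l\max(s-\nu_l,0)$. Moreover, $\max_l\nu_l$ is at most the largest degree in any set of $n-1$ independent annihilating rows.

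Choose $l$ with $v_l\ne0$. The rows $(v_le_m'-v_me_l')a(z)$, $m\ne l$, form such a set, and their degrees are at most $p+q$. Thus the map $u\mapsto ug^\circ$, on rows of degree below $p+q$, has rank
$$
n(p+q)-\big((n-1)(p+q)-d\big)=p+q+d .
$$
It is therefore onto the polynomials of degree below $p+q+d$. So the components of $X_{t-h}$, $q<h\le p+2q$, span all $\xi_{t-h}$ with $q<h\le p+2q+d$.

Consequently
$$
\rho(h)=\mathbb E\big[(a^*(z)g^\circ(z)\xi_t)\,\xi_{t-h}\big]
$$
vanishes for $q<h\le q+p+d$. Let $z$ now act on $h$. The autocovariances of $\xi_t$ are annihilated by $\alpha(z)$ for $h>q$, and $\deg(a^*g^\circ)\le p+d$. Hence $\alpha(z)\rho(h)=0$ for $h>q+p+d$. Since $\deg\alpha\le p+d$, induction gives $\rho(h)=0$ for all $h>q$. So (5) vanishes for all $h>q$, and $\gamma=\gamma^*$.

Stable and invertible factors of one spectral density differ by a constant orthogonal matrix, so $k^*=kO$. By (i), $n-1$ columns of $O$ are multiples of distinct unit vectors. Hence $O$ is a signed permutation matrix. ∎

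Second moments admit no bound that is free of $n$. To see this, let $A_\pm e_l=e_{l+1}/2$ for $l<n$ and $A_\pm e_n=\pm e_1/2$. Put $\gamma_\pm(0)=I_n$ and $\gamma_\pm(h)=cA_\pm^{h-1}e_1e_1'$ for $h\ge1$.

For small $c\neq0$ the spectral densities are positive definite, and filtering by $I_n-A_\pm z$ leaves an MA(1) process. So these are autocovariances of invertible systems of orders $(1,1)$. The systems are regular, because $A_\pm$ is non-singular and its $n$ distinct eigenvalues all occur in $\gamma_\pm$. The two sequences first differ at lag $n+1$. Second moments thus need $n+2$ dates even for the reduced form, while Theorem 1(i) needs three for the structural form.

### 3.3 The Number Cannot Be Lowered

**Theorem 2.** *Let $p\ge1$, $q\ge0$ and $n\ge\lceil q/p\rceil+2$. There are two regular systems of orders $(p,q)$ without Gaussian shocks that are $(q+\max(p,q))$-equivalent, although $k^*$ is not of the form $kPD$.*

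The construction lets two columns share a long block and exchanges their continuations. A similar ambiguity arises when a string is reconstructed from its substrings (Ukkonen, 1992).

*Proof.* For $q=0$, take $y_t=\pm\frac12y_{t-p}+\varepsilon_t$ with uniform shocks. Any $p$ consecutive values are independent, and their law does not depend on the sign.

Let $q\ge1$. Put $r=\max(p,q)$, $m=\lceil q/p\rceil+1$ and $\zeta=cz$, with $c>0$ small. Number the variables $0,\dots,m$. Put $\xi_t=y_{0,t}$ if $p\ge q$, and $\xi_t=\varepsilon_{0,t}$ if $p<q$. Define
$$
\begin{aligned}
y_{0,t}&=\varepsilon_{0,t}+\zeta^q\varepsilon_{m,t},\\
y_{1,t}&=\varepsilon_{1,t}+\zeta^r\xi_t,\\
y_{l,t}&=\varepsilon_{l,t}+\zeta^{(l-1)p}y_{1,t},\qquad 2\le l<m,\\
y^\pm_{m,t}&=\varepsilon_{m,t}\pm\zeta^q(\zeta^r\xi_t-\varepsilon_{1,t}).
\end{aligned}
$$
The shocks other than $\varepsilon_{1,t}$ are centered uniform, and $\varepsilon_{1,t}$ has the law of $c^r\xi_t$. No shock is Gaussian. Standardizing them only makes $B$ diagonal.

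*Orders and regularity.* Put $v_{1,t}=y_{1,t}$, and $v_{l,t}=y_{l,t}-\varepsilon_{l,t}$ for $2\le l<m$. With $s=q-(m-2)p\in\{1,\dots,p\}$, the last two lines become
$$
y_{l,t}=\varepsilon_{l,t}+\zeta^pv_{l-1,t},\qquad 
y^\pm_{m,t}=\varepsilon_{m,t}\pm(\zeta^sv_{m-1,t}-2\zeta^q\varepsilon_{1,t}).
$$
Lagged shocks enter through $v$ only if $m>2$, that is, if $q>p$. So the orders are $(p,q)$.

The matrix $a(z)$ is triangular with unit diagonal, which gives stability and coprimeness. The matrix $b(z)$ is a fixed polynomial in $cz$, which gives invertibility for small $c$. Equations $0$, $1$, $l$ and $m$ are the only ones containing $\varepsilon_{m,t-q}$, $\xi_{t-r}$, $y_{l-1,t-p}$ and $\varepsilon_{1,t-q}$, respectively. Hence $(a_p,b_q)$ has full rank.

*Equivalence.* Consider the dates $t=1,\dots,q+r$. For every $\tau\le r$, exchange the two members of the pair $(c^r\xi_{\tau-r},\varepsilon_{1,\tau})$. All these variables are i.i.d. They are independent of the remaining pairs, and of $y_{0,t}$ and $\varepsilon_{l,t}$ for $t\ge1$ and $l\ge2$. The exchange therefore preserves the law of the observations.

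It leaves $y_{1,\tau}$ unchanged for all $\tau$. Hence it leaves variables $0,\dots,m-1$ unchanged in the window, and it turns $y_{m,t}^+$ into $y^-_{m,t}$ there. So the systems are $(q+r)$-equivalent.

Their transfer functions agree at $z=0$ but are not equal, so they are not related by a matrix $PD$. For $n>m+1$, append independent variables $y_{l,t}=\frac12y_{l,t-p}+\varepsilon_{l,t}$ with uniform shocks to both systems. ∎

## 4 Identification at Almost Every Parameter Value

The systems in Theorem 2 are special, and typically far fewer dates are needed. Throughout this section, $n\ge2$ and the first system has $p\ge1$.

A system is *separated* if the vectors $k_{j,i}$, $j\ge0$, $1\le i\le n$, are non-zero and pairwise non-parallel. It is *generic* if the entries of the matrices $B^{-1}a_jB$ and $B^{-1}b_jB$ are algebraically independent over $\mathbb Q$. For every fixed $B$, Lebesgue almost every stable $(a,b)$ is generic. Recursive and other restricted impact matrices are therefore covered.

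Collect the coefficients of $a(z)$ and $\beta(z)$ in $\theta=(a_1,\dots,a_p,\beta_0,\dots,\beta_q)$. Call a real or complex $\theta$ *free* if its coordinates are algebraically independent over $\mathbb Q$.

In proofs we may replace "generic" by "free". Indeed, multiply both processes by $MB^{-1}$, where the entries of the real matrix $M$ are algebraically independent over the numbers just listed. This makes $\theta$ free and affects neither hypotheses nor conclusions.

**Lemma 2.** *Let $\theta$ be free.*

*(a) The vectors $k_{j,i}$, $j\geq0$, have non-zero first coordinates and are pairwise non-parallel.*

*(b) Suppose $\theta$ is also real and stable. Then the $n$ matrices $\Gamma_i=\sum_jk_{j,i}k_{j,i}'$ are linearly independent. For each $s\ge3$, so are the $2n$ tensors*
$$
E_i^{(s)}=\sum_{j\text{ even}}k_{j,i}^{\otimes s},\qquad O_i^{(s)}=\sum_{j\text{ odd}}k_{j,i}^{\otimes s}.
$$

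The proof is in Appendix B.1.

### 4.1 Two Dates

**Theorem 3.** *Let the first system be separated and have no Gaussian shock. If a second system, of arbitrary orders, is 2-equivalent to it, then $k^*=kPD$. Every generic system is separated, and for it $k^*=kS$.*

*Proof.* The windows of the first system are $(k_{j-1,i},k_{j,i})$, $j\ge0$. Let $x^*$ be a non-Gaussian column of the second system. By Lemma 1, $(0,x_0^*)$ is parallel to one of these windows, necessarily to some $(0,k_{0,i})$. Thus $x_0^*=dk_{0,i}$ with $d\ne0$.

Suppose $x_j^*=dk_{j,i}$. Then $(x_j^*,x_{j+1}^*)$ is parallel to a window whose first half is parallel to $k_{j,i}$. The only such window is $(k_{j,i},k_{j+1,i})$, so $x_{j+1}^*=dk_{j+1,i}$. By induction, $x^*$ is a multiple of column $i$.

Conversely, each $(0,k_{0,i})$ is parallel to a window of some non-Gaussian column $x^*$, which must then be a multiple of column $i$. All $n$ columns occur, so $k^*=kPD$.

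A generic system is separated by Lemma 2(a). Let $d_i$ be the factor attached to column $i$. Equality of the variances of $y_t$ and $y_t^*$ gives $\sum_i(1-d_i^2)\Gamma_i=0$. Hence $d_i=\pm1$ by Lemma 2(b). ∎

### 4.2 One Date

With a single date the windows do not overlap. Lemma 1 then gives the directions of the responses, but not the shock or the horizon to which each belongs. For $q<p$ the recursion restores this information.

**Lemma 3.** *Let $q<p$. Let $\theta$ be free, and let $\theta^*$ be any parameter of the same orders with $\beta_0^*$ non-singular. Suppose that, for some $I^*\subseteq\{1,\dots,n\}$, the non-zero vectors $k^*_{j,l}$ with $l\in I^*$ span the same set of lines as the vectors $k_{j,i}$. Then $I^*=\{1,\dots,n\}$ and $k^*(z)=k(cz)PD$ for some $c\ne0$.*

The proof is in Appendices B.2 to B.4.

**Theorem 4.** *Let the first system be generic of orders $(p,q)$ and have no Gaussian shock.*

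*(i) Let $q<p$. Every 1-equivalent system of orders $(p,q)$ satisfies $k^*(z)=k(cz)S$ with $c=\pm1$. The value $c=-1$ is possible only if all shocks have characteristic functions that are real near the origin. It does occur if all shocks are symmetric.*

*(ii) Let $q\ge p$, and let two shocks have the same law. Then there is a 1-equivalent system of orders $(p,q)$ for which $k^*(z)$ is not of the form $k(\pm z)S$.*

In case (i), one shock with a finite non-zero third moment gives $k^*=kS$. The model is then identified from a cross section, or from a series sampled at any unknown interval.

*Proof.* (i) By Lemmas 1 and 3, we can renumber the shocks so that $k_{j,i}^*=d_ic^jk_{j,i}$. The constants are real, since the vectors are. Let $\psi_i$ and $\tilde\psi_i$ be the logarithms of the characteristic functions of $\varepsilon_{i,t}$ and $d_i\varepsilon^*_{i,t}$.

The line through $k_{j,i}$ contains exactly one coefficient vector of each system. Lemma 1 therefore gives $\psi_i(t)\equiv\tilde\psi_i(c^jt)$ for every $j$. Taking $j=0$ and $j=1$, we obtain $\psi_i(t)\equiv\psi_i(ct)$.

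Suppose $|c|\neq1$. Replacing $c$ by $1/c$ in the last relation if necessary, assume $|c|<1$. Near the origin, $\psi_i(t)-\psi_i(ct)$ is a polynomial $\pi(t)$ with $\pi(0)=0$. Then $\psi_i(t)=\sum_{\nu\ge0}\pi(c^\nu t)$ is a polynomial too. By Marcinkiewicz' theorem (Appendix A.3) the shock is Gaussian, a contradiction. So $c=\pm1$. Comparing variances as in Theorem 3 gives $d_i=\pm1$.

Let $c=-1$. Near the origin the odd parts of $\psi_i$ and $\tilde\psi_i$ are then polynomials. Denote their coefficients by $\kappa_{s,i}$ and $\tilde\kappa_{s,i}$, for odd $s\ge3$. Equality of the characteristic functions of $y_t$ and $y_t^*$ yields
$$
\sum_i\Big[(\kappa_{s,i}-\tilde\kappa_{s,i})E_i^{(s)}+(\kappa_{s,i}+\tilde\kappa_{s,i})O_i^{(s)}\Big]=0 .
$$
By Lemma 2(b), all these coefficients vanish. So the characteristic functions of the shocks are real near the origin. Conversely, for symmetric shocks, $k(z)\varepsilon_t$ and $k(-z)\varepsilon_t$ clearly have the same law.

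(ii) Let $P$ exchange the two shocks, and put $k^*(z)=k(z)+B(P-I_n)$. Then $a(z)k^*(z)$ has degree at most $q$, and $k^*(0)=BP$ is non-singular. With unchanged shocks, the two series differ by an exchange of two i.i.d. variables. Hence they have the same law.

If $k^*(z)=k(\pm z)S$, separation at horizon one forces $S$ to be diagonal. This contradicts horizon zero. ∎

## 5 Conclusion

A short stretch of a non-Gaussian SVARMA process already determines its structural parameters. Without Gaussian shocks, and for $p\ge1$, the worst case over all dimensions requires exactly $q+\max(p,q)+1$ dates. Almost every multivariate model requires at most two.

With one Gaussian shock, our lower and upper bounds differ by $\min(p,q)$, and we do not know the exact number. The results concern identification only. We have not studied how precisely the parameters can be estimated from so few dates.

## Appendix A: Proof of Lemma 1

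### A.1 Sums of Ridge Functions on the Whole Space

**Lemma A.1.** *Let $e_L$ be countably many pairwise non-parallel unit vectors in $\mathbb R^N$. Let $g_L:\mathbb R\to\mathbb C$ be continuous, with $|g_L(t)|\le w_L(1+|t|)^K$ for an integer $K\geq 0$ and $\sum_Lw_L<\infty$. If $\sum_Lg_L(u'e_L)=0$ for all $u\in\mathbb R^N$, then every $g_L$ is a polynomial.*

*Proof.* Fix $L_0$ and put $e=e_{L_0}$, $c_L=e'e_L$ and $s_L=(1-c_L^2)^{1/2}$. Let $\varphi$ be a Schwartz function whose Fourier transform $\hat\varphi$ is supported in $\{\alpha\le|\xi|\le\alpha'\}$, where $\alpha>0$. Let $Z$ be standard normal on $e^\perp$, and let $\tau\ge1$.

Evaluate the identity at $u=xe+\tau Z$, integrate against $\varphi(x)\,dx$, and take expectations. This gives
$$
\sum_L\int g_Lh_{L,\tau}=0,\qquad \hat h_{L,\tau}(\xi)=\hat\varphi(c_L\xi)\,e^{-\tau^2s_L^2\xi^2/2}.
$$
On the support of $\hat h_{L,\tau}$ we have $|\xi|\ge\alpha$ and $s_L^2\xi^2\ge\xi^2-\alpha'^2$. Hence, for $\nu\le K+2$,
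$$
|\hat h_{L,\tau}^{(\nu)}(\xi)|\le C(1+\tau s_L)^\nu e^{-\tau^2s_L^2\xi^2/4}\le C'\chi(\tau s_L)\,e^{-\xi^2/8},
$$
where $\chi(x)=(1+x)^{K+2}e^{-\alpha^2x^2/8}$. The constants do not depend on $L$ or $\tau$.

By Fourier inversion, $|h_{L,\tau}(t)|\le C''\chi(\tau s_L)(1+|t|)^{-K-2}$. So the $L$-th term is at most a constant times $w_L\chi(\tau s_L)$. The function $\chi$ is bounded and vanishes at infinity, and $s_L>0$ for $L\neq L_0$.

Letting $\tau\to\infty$, dominated convergence gives $\int g_{L_0}\varphi=0$. Thus the Fourier transform of the tempered distribution $g_{L_0}$ is supported at the origin, and $g_{L_0}$ is a polynomial. ∎

### A.2 A Local Version for Finitely Many Functions

**Lemma A.2.** *Let $\psi_1,\dots,\psi_M$ be continuous near the origin, with $|\psi_i(t)|\le Ct^2$. Let $x_{ij}\in\mathbb R^N$ satisfy $\sum\|x_{ij}\|<\infty$. Suppose that*
$$
\sum_{i=1}^M\sum_{j\ge0}\psi_i(u'x_{ij})=0 \tag{6}
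$$
*for $u$ near the origin. Then $f_L(t)=\sum_{x_{ij}\in L}\psi_i(t\,e_L'x_{ij})$ satisfies $f_L\equiv0$ for every line $L$.*

*Proof.* Discard zero vectors. After rescaling, the $\psi_i$ are defined on $[-1,1]$, all $\|x_{ij}\|\le1$, and (6) holds for $\|u\|\le1$. Even and odd parts satisfy (6) separately. We may thus assume $\psi_i(-t)=(-1)^\epsilon\psi_i(t)$ for all $i$, with $\epsilon\in\{0,1\}$.

Put $[x]^s=\operatorname{sgn}(x)^\epsilon|x|^s$, with $[0]^s=0$. Let $\Pi=\{\operatorname{Re}s>1\}$ and $w_L=\sum_{x_{ij}\in L}\|x_{ij}\|$. Then $\sum_Lw_L<\infty$.

*Step 1: Mellin transforms.* The functions $m_i(s)=\int_0^1\psi_i(t)t^{-s-1}dt$ are holomorphic for $\operatorname{Re}s<2$. For $0<|c|\le1$,
$$
\int_0^1\psi_i(ct)t^{-s-1}dt=[c]^sm_i(s)-R_i(c,s),\qquad R_i(c,s)=[c]^s\int_{|c|}^1\psi_i(t)t^{-s-1}dt. \tag{7}
$$
The function $R_i(c,\cdot)$ is entire. On $\Pi$ it satisfies
$$
|R_i(c,s)|\le C\int_{|c|}^1t\,(|c|/t)^{\operatorname{Re}s}dt\le C|c|.
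$$

For $s\in\Pi$, define the row vectors
$$
V_L(s)=\Big(\sum_{j:\,x_{ij}\in L}[e_L'x_{ij}]^s\Big)_{i\le M},\qquad V(u,s)=\sum_L[u'e_L]^sV_L(s).
$$
The entries of $V_L$ are holomorphic and bounded by $w_L$. Put $G_L(s)=V_L(s)m(s)$, where $m=(m_1,\dots,m_M)'$. For $\|u\|\le1$ and $1<\operatorname{Re}s<2$, equations (6) and (7) give
$$
V(u,s)m(s)=\sum_L[u'e_L]^sG_L(s)=R(u,s), \tag{8}
$$
where $R(u,\cdot)$ is holomorphic and bounded on $\Pi$.

*Step 2: Continuation of $G_L$.* For real non-integer $s>1$, the vectors $V(u,s)$, $\|u\|\le1$, span the same space as the vectors $V_L(s)$. One inclusion is clear. For the other, let $V(u,s)v=0$ for all $\|u\|\le1$, and hence for all $u$ by homogeneity. By Lemma A.1, each function $t\mapsto[t]^sV_L(s)v$ is a polynomial, so $V_L(s)v=0$.

Let $\varrho$ be the maximal dimension of $\operatorname{span}_L V_L(s)$ over $s\in\Pi$. If $\varrho=0$, all $G_L$ vanish, and we put $Q=1$.

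Otherwise, by analyticity, the maximum is attained at a real non-integer $s$. We can thus choose $u_1,\dots,u_\varrho$ in the unit ball and a $\varrho\times\varrho$ minor $Q(s)$ of the rows $V(u_l,s)$ that is not identically zero. Whenever $Q(s)\ne0$, these rows form a basis of $\operatorname{span}_LV_L(s)$. Cramer's rule gives
$$
Q(s)V_L(s)=\sum_lQ_{L,l}(s)V(u_l,s),
$$
where the $Q_{L,l}$ are holomorphic on $\Pi$ and bounded by a constant times $w_L$.

By (8), $G_L$ continues meromorphically to $\Pi$, and
$$
Q\,G_L=\sum_lQ_{L,l}\,R(u_l,\cdot),\qquad |Q\,G_L|\le C_1w_L. \tag{9}
$$
The second equality in (8) persists on $\Pi$ away from the zeros of $Q$.

*Step 3: The poles.* For $s_0\in\Pi$, put $g_L(t)=\operatorname{Res}_{s=s_0}[t]^sG_L(s)$. Write the residue as an integral over a small circle. By (9), the $g_L$ are continuous and satisfy the bounds of Lemma A.1. By (8) and homogeneity, $\sum_Lg_L(u'e_L)=0$ for all $u$. So every $g_L$ is a polynomial.

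If $G_L$ has a pole of order $\nu$ at $s_0$, then $g_L(t)$ equals $[t]^{s_0}$ times a polynomial of degree $\nu-1$ in $\log|t|$. Therefore all poles of $G_L$ are simple and lie at integers congruent to $\epsilon$ modulo 2. These integers are at least 2, since $G_L$ is holomorphic for $1<\operatorname{Re}s<2$.

*Step 4: Liouville's theorem.* Expand the determinant $Q$ and collect terms. This gives $Q(s)=\sum_{\nu\geq0} c_\nu\lambda_\nu^s$, with $1\ge\lambda_0>\lambda_1>\dots>0$, $c_0\ne0$ and $\sum|c_\nu|\lambda_\nu<\infty$. A largest base exists because the bases are summable.

Thus $\tilde Q=Q/(c_0\lambda_0^s)$ is bounded on $\Pi$, and $|\tilde Q|\ge1/2$ on some half-plane $\operatorname{Re}s\ge\sigma$, with $\sigma\ge2$. In particular, $G_L$ has only finitely many poles.

Put $F(s)=\int_0^1f_L(\lambda_0t)t^{-s-1}dt$. By (7), $F$ equals $\lambda_0^sG_L$ up to a function that is holomorphic and bounded on $\Pi$. So $F$ is meromorphic on $\mathbb C$, and $F\tilde Q$ is bounded on $\Pi$ by (9).

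The transform of $t^\nu$ is $1/(\nu-s)$. By Step 3 there is therefore a polynomial $\pi$ of parity $\epsilon$, divisible by $t^2$, such that
$$
F_0(s)=\int_0^1\big(f_L(\lambda_0t)-\pi(t)\big)t^{-s-1}dt
$$
extends to an entire function. Choose $C_2\ge1$ bounding both $|\tilde Q|$ and $|F_0\tilde Q|$ on $\Pi$. Then $F_0$ is bounded for $\operatorname{Re}s\ge\sigma$. For $\operatorname{Re}s\le3/2$ it is $O(1/(2-\operatorname{Re}s))$.

For $s$ in the remaining strip, take the circle with center $\sigma+\mathrm i\operatorname{Im}s$ and radius $\delta=\sigma-5/4$. On this circle,
$$
\log|F_0|\le\log(C_2/|\tilde Q|).
$$
The right side is non-negative. Its mean over the circle is at most $\log(2C_2)$, because $\log|\tilde Q|$ is subharmonic. The Poisson kernel at $s$ is at most $8\delta$. Since $\log|F_0|$ is subharmonic, we obtain $\log|F_0(s)|\le8\delta\log(2C_2)$.

So $F_0$ is bounded and entire, and it tends to zero as $s\to-\infty$. Hence $F_0=0$. By uniqueness of the Laplace transform, $f_L(\lambda_0t)=\pi(t)$ on $[0,1]$. By parity, the same holds on $[-1,1]$. ∎

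### A.3 Conclusion of the Proof

Apply Lemma A.2 to the logarithms of the characteristic functions of the shocks of both series, those of the second taken with a minus sign. They are $O(t^2)$ because the shocks have mean zero and finite variance. This gives the first assertion of Lemma 1.

For the second assertion we use two classical theorems (Kagan, Linnik and Rao, 1973, Chapter 1).

- *Marcinkiewicz:* a characteristic function that equals the exponential of a polynomial near the origin is Gaussian, possibly degenerate.
- *Cramér:* independent summands of a Gaussian variable are Gaussian.

If $L$ contains no non-zero coefficient vector of a non-Gaussian shock of $Y^*$, then $Y_L^*$ is Gaussian. By the first assertion and Marcinkiewicz' theorem, so is $Y_L$. By Cramér's theorem, so is each of its terms. ∎

## Appendix B: Generic Systems

A non-zero rational function with rational coefficients does not vanish at a free parameter. To prove that such a function is non-zero, one example suffices.

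### B.1 Proof of Lemma 2

(a) The coordinates of $k_{j,i}$ are polynomials in $\theta$ with integer coefficients. Take $a(z)=I_n-\operatorname{diag}(1,2,\dots,n)z$ and a constant $\beta$ whose $i$-th column begins with $(1,3^i)$. Then $k_{j,i}$ begins with $(1,2^j3^i)$. These vectors are pairwise non-parallel.

(b) In companion form, $k_{j,i}=CA^jG_i$, where the matrices are polynomial in $\theta$ and $A$ is stable whenever $a(z)$ is. Summing geometric series shows that all the tensors are rational in $\theta$ over $\mathbb Q$ on the stable set.

For the $\Gamma_i$, take $a=\beta=I_n$.

For the other tensors, take $\beta=I_n$ and $a(z)=I_n-\delta Hz$, where any $n$ of the $2n$ columns of $(I_n,H)$ are independent. As $\delta\to0$,
$$
E_i^{(s)}\to e_i^{\otimes s},\qquad \delta^{-s}O_i^{(s)}\to(He_i)^{\otimes s}.
$$
These limits are linearly independent. Indeed, $3(n-1)\ge2n-1$, so any $2n-1$ of the columns lie on three hyperplanes that miss the remaining one. A product of the corresponding linear forms gives a form of degree $s$ that vanishes at all columns but that one. ∎

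### B.2 Partial Fractions

Let $q<p$, let $\theta$ be free, and put $N=np\geq2$. The polynomial $\det a(z)$ has $N$ simple zeros $1/\lambda_\nu$, as a diagonal example shows. Let $v_\nu$ span the kernel of $a(1/\lambda_\nu)$, with one coordinate normalized to one.

The companion matrix of $a(z)$ has eigenvalues $\lambda_\nu$ and eigenvectors $(\lambda_\nu^{p-1}v_\nu',\dots,v_\nu')'$. So its $n^2p$ free entries are rational functions of the $Nn=n^2p$ numbers given by the $\lambda_\nu$ and the unnormalized coordinates of the $v_\nu$. These numbers are therefore algebraically independent. In particular, no coordinate vanishes, and we normalize the first.

Applied to $a(z)'$, the same argument shows that the left kernel vectors $u_\nu$ are pairwise non-parallel. Suitably scaled, they give
$$
a(z)^{-1}=\sum_\nu \frac{v_\nu u_\nu'}{1-\lambda_\nu z}.
$$
Since $q<p$ and $a_p$ is non-singular, $k(z)$ vanishes at infinity. Hence
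$$
k_{j,i}=\sum_{\nu=1}^Ng_{\nu i}\lambda_\nu^jv_\nu,\qquad g_{\nu i}=u_\nu'\beta(1/\lambda_\nu)e_i,\qquad j\ge0. \tag{10}
$$
In Appendix B.3 we extend $k_{j,i}$ to negative $j$ by this formula.

Each $g_{\nu i}$ is a non-zero linear form in the coefficients of the $i$-th column of $\beta(z)$, over the algebraic closure of $\mathbb Q(a_1,\dots,a_p)$. For different $\nu$ these forms are not proportional. Put $\mu_\nu=\lambda_\nu/\lambda_1$ and $h_{\nu i}=g_{\nu i}/g_{1i}$. We obtain two facts.

- **(F1)** The numbers $\mu_2,h_{21},\dots,h_{2n}$ are algebraically independent.
- **(F2)** The vector $k_{0,i}$ is not parallel to any $k_{j,i'}$ with $i'\ne i$ and $j\in\mathbb Z$.

For (F2), note that $k_{0,i}$ is a column of $\beta_0$, while $k_{j,i'}$ is algebraic over the remaining coordinates of $\theta$.

### B.3 Two Free Parameters

We use Laurent's (1984) theorem: *the intersection of an algebraic subvariety of $(\mathbb C^\times)^M$ with a finitely generated subgroup is a finite union of cosets of subgroups.* Its use for comparing two linear orbits is familiar in arithmetic dynamics; see Ghioca and Nguyen (2017).

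**Lemma B.1.** *Let $q<p$, and let $\theta$ and $\theta^*$ both be free. Let $I$ and $I^*$ be non-empty sets of columns. Suppose that the vectors $k_{j,i}$ ($j\ge0$, $i\in I$) and $k^*_{j,l}$ ($j\ge0$, $l\in I^*$) span the same set of complex lines. Then there are a bijection $\pi:I^*\to I$ and non-zero constants $c,d_l$ such that $k^*_{j,l}=d_lc^jk_{j,\pi(l)}$.*

*Proof.* By Lemma 2(a), parallelism is a bijection between the pairs $(j,i)$ and the pairs $(j^*,l)$.

Fix $i$ and $l$. By (10) and Laurent's theorem, the set of $(j,j^*)\in\mathbb Z^2$ for which all $2\times2$ minors of $(k_{j,i},k^*_{j^*,l})$ vanish is a finite union of cosets of subgroups of $\mathbb Z^2$.

Within the non-negative quadrant, each coordinate determines the other. A coset with infinitely many points there is consequently a progression $(j+\alpha t,j^*+\alpha^*t)$, $t\in\mathbb Z$, with $\alpha,\alpha^*>0$. All but finitely many matched pairs lie on such progressions.

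Take any point $(j,j^*)$ on a progression. After replacing $(\alpha,\alpha^*)$ by a multiple, the group $G$ generated by all $\lambda_\nu^\alpha$ and $\lambda_\nu^{*\alpha^*}$ is torsion-free. The linear combinations of the sequences $(\omega^t)_{t\in\mathbb Z}$, $\omega\in G$, then form a ring of Laurent polynomials. This ring has unique factorization, and its units are the sequences $d\omega^t$ with $d\neq0$. The vectors
$$
U=(k_{j+\alpha t,i})_t,\qquad U^*=(k^*_{j^*+\alpha^*t,l})_t
$$
have entries in this ring and are proportional over its field of fractions.

The entries of $U$ have no common non-unit factor. Indeed, the first two are independent linear forms in the $N$ multiplicatively independent monomials $\lambda_\nu^{\alpha t}$. These monomials define a surjective homomorphism of algebraic tori, whose fibers all have the same dimension. So the common zeros of the two entries have codimension at least two. The same holds for $U^*$, and therefore $U^*=d\omega^tU$.

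Compare the $N$ distinct exponentials on the two sides. Since the $v_\nu$ are distinct, there is a unique numbering with $v^*_\nu=v_\nu$, and it is the same for all progressions. In this numbering,
$$
\mu_\nu^{*\alpha^*}=\mu_\nu^\alpha,\qquad h^*_{\nu l}\,\mu_\nu^{*j^*}=h_{\nu i}\,\mu_\nu^j\qquad\text{for all }\nu. \tag{11}
$$

Fix $l$ and a large $j^*$. Let $(j^*,l)$ be matched with $(j,i)$, and $(j^*+1,l)$ with $(j',i')$. Dividing the two instances of the second relation in (11) gives
$$
\mu_\nu^*=(h_{\nu i'}/h_{\nu i})\,\mu_\nu^{j'-j}.
$$
Insert this into the first relation, with $\nu=2$. By (F1), $i'=i$ and $j'-j=\alpha/\alpha^*$.

Thus $\mu_\nu^*=\mu_\nu^\kappa$ for all $\nu$, where $\kappa$ is a positive integer. By symmetry, $\mu_\nu$ is also a positive integer power of $\mu^*_\nu$. So $\kappa=1$, and $\lambda^*_\nu=c\lambda_\nu$ for all $\nu$.

The second relation in (11) now gives a map $\pi:I^*\to I$, constants $d_l\neq0$ and integers $s_l$ with
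$$
k^*_{t,l}=d_lc^tk_{t+s_l,\pi(l)},\qquad t\in\mathbb Z .
$$
The map $\pi$ is injective by Lemma 2(a) for $\theta^*$.

Each $k_{0,i}$, $i\in I$, is parallel to some $k_{t+s_l,\pi(l)}$ with $t\ge0$. By (F2), $\pi(l)=i$, so $\pi$ is onto. By Lemma 2(a), $s_l\le0$. Exchanging the two parameters gives $s_l\ge0$. ∎

### B.4 Proof of Lemma 3

We show that $\theta^*$ becomes free after rescaling. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the ratios of coordinates of each vector $k_{j,i}$, $j\ge0$. Let $\tau$ collect the $n+1$ first coordinates of $k_{0,1},\dots,k_{0,n}$ and $k_{1,1}$.

Let $\sigma$ be a field automorphism of $\mathbb C$ that fixes $\mathbb F(\tau)$. Then $\sigma(\theta)$ is free, and each of its responses $\sigma(k_{j,i})$ is parallel to $k_{j,i}$. Lemmas B.1 and 2(a) give $\sigma(k_{j,i})=d_ic^jk_{j,i}$. Since $\tau$ is fixed and has no zero entry, $d_i=c=1$.

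By Appendix B.2, the responses of a free parameter determine the $\lambda_\nu$ and $v_\nu$. Hence they determine $a(z)$ and $\beta(z)=a(z)k(z)$. So $\sigma(\theta)=\theta$.

Every subfield of $\mathbb C$ is the fixed field of the automorphisms that fix it. Thus $\mathbb Q(\theta)=\mathbb F(\tau)$, and
$$
\operatorname{trdeg}_{\mathbb Q}\mathbb F\ \ge\ n^2(p+q+1)-(n+1). \tag{12}
$$

Now choose $\tilde c,\tilde d_1,\dots,\tilde d_n$ algebraically independent over $\mathbb Q(\theta^*)$. Let $\tilde\theta$ be the parameter of the pair $a^*(\tilde cz)$ and $\beta^*(\tilde cz)\operatorname{diag}(\tilde d_l)$. Its responses are $\tilde k_{j,l}=\tilde d_l\tilde c^jk^*_{j,l}$. By the hypothesis on the lines, $\mathbb F$ is contained in both $\mathbb Q(\theta^*)$ and $\mathbb Q(\tilde\theta)$.

Pick a non-zero coordinate of each $\tilde k_{0,l}$, and of one $\tilde k_{j,l}$ with $j\ge1$. The latter exists because there are infinitely many lines. These $n+1$ elements of $\mathbb Q(\tilde\theta)$ are algebraically independent over $\mathbb Q(\theta^*)$, and hence over $\mathbb F$.

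By (12), $\mathbb Q(\tilde\theta)$ has transcendence degree at least $n^2(p+q+1)$. So $\tilde\theta$ is free. Lemma B.1, applied to $\theta$ and $\tilde\theta$ with $I=\{1,\dots,n\}$, completes the proof. ∎
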